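# Robust Paths: Which Curves Occur?

Claude

*Autonomous unpublished manuscript*

**Abstract.** As an uncertainty set of fixed shape is scaled, the solution of a robust problem with a linear objective traces a curve, the *robust path* of Hao and Zhang (2025). We ask which curves are the robust path of *some* shape. For finitely many decisions in any compact convex region, we give a necessary and sufficient test that involves only their nonnegative combinations. For entire curves we settle two opposite cases. Under a budget constraint, every continuous curve along which the nominal cost strictly decreases to its optimum is a robust path, and we compute exactly how far a given shape must be distorted to produce it. On a smooth, positively curved region containing the origin, robust paths are characterized by an ordering condition and a finite-energy condition. The latter forces Sobolev $H^1$ regularity for every shape, and no finite sample can detect it. These results give a backward error analysis of the proximal point approximation. Under a budget constraint, any finite run is exactly robust for one shape whose worst-case losses are within a factor of two of the intended ones. Without a budget constraint, two iterates may lie on no common robust path.

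## 1. Introduction

Consider the robust problem
$$(\mathrm{RC})\qquad \min_{x\in\mathcal X}\ \max_{\xi\in r\mathcal V}\ \langle a_0+\xi,x\rangle ,$$
where $\mathcal X\subset\mathbb R^n$ is nonempty, compact and convex, $a_0\ne0$ is the nominal cost, $r$ is the radius and $\mathcal V$ is the shape. Following Hao and Zhang (2025), we require $\mathcal V$ to be compact, smooth and strictly convex with $0\in\operatorname{int}\mathcal V$. We call such shapes *admissible*. Write
$$c=-a_0,\qquad m(x)=\langle c,x\rangle,\qquad h_{\mathcal V}(x)=\max_{\xi\in\mathcal V}\langle\xi,x\rangle .$$
We call $m$ the *return* and $h_{\mathcal V}$ the *risk*, so that (RC) maximizes $m-rh_{\mathcal V}$. Let $x_{\mathrm R}$ minimize the risk on $\mathcal X$, and let $t_{\mathrm E}=\max_{\mathcal X}m$.

**Definition 1 (Robust Path).** The robust path of $\mathcal V$ is the curve
$$\gamma_{\mathcal V}(t)=\operatorname{argmin}\{h_{\mathcal V}(x):x\in\mathcal X,\ m(x)\ge t\},\qquad m(x_{\mathrm R})\le t\le t_{\mathrm E}.$$

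This is the path $\mathcal P'(\mathcal V)$ of Hao and Zhang, with its endpoints included and with return as the parameter. They fix $\mathcal V$, describe the path by Bregman projections, and approximate it by one run of the proximal point method on the nominal problem.

The shape is also a modeling choice, and this raises two questions. Which curves occur as $\mathcal V$ ranges over all admissible shapes? When the proximal iterates miss the intended robust path, are they exactly robust for another shape?

**Contribution.**

1. We characterize the finite sets of decisions that are robust for a common shape (Theorem 1). For a polytope containing the origin, each decision beyond an initial ray must be the unique best feasible nonnegative combination of itself and the more conservative decisions.
2. We characterize entire robust paths in two cases. If $0\notin\operatorname{Aff}\mathcal X$, continuity and increasing return are the only restrictions, and the least distortion of a given shape has a closed form (Theorem 2). If $\mathcal X$ is positively curved and surrounds the origin, an ordering condition and an energy bound are necessary and sufficient (Theorem 3).
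3. The proximal iterates are exactly robust for a nearby shape when $0\notin\operatorname{Aff}\mathcal X$ (Corollary 1). In general they need not be robust for any common shape (Proposition 1).

### 1.1. Related Works

Inverse optimization recovers model parameters from finitely many decisions. Chassein and Goerigk (2018) vary the size of an uncertainty set, Chan and Kaw (2020) fit parametric uncertainty sets, and Li (2021) imputes risk functions by convex programming. Theorem 1 eliminates the unknown risk function and leaves a condition on the decisions alone.

The model for such a result is revealed preference theory (Afriat 1967, Varian 1983), and the recursion in Claim 3 is the usual construction of Afriat numbers. Our problem has no observed prices, since the worst-case scenarios are unknown. It is known that ordinal consistency of infinitely many observations need not yield a concave utility (Kannai 1977, Reny 2015). Theorem 3 identifies the missing condition for robust paths. We know of no earlier characterization of this kind.

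Baes et al. (2008) realize continuous maps as solution maps of parametric convex programs. Theorem 2(i) is a version of that phenomenon for smooth, strictly convex norms. Bolte and Pauwels (2022) construct irregular Tikhonov and central paths, including a Tikhonov path of infinite length. Theorem 3 shows how curvature of the feasible region limits such behavior.

Existing guarantees for path approximations keep the uncertainty model fixed. They bound a distance or a suboptimality (Hao and Zhang 2025, Meng et al. 2026), or prove exactness under the monotonicity property of González-Sanz et al. (2025). Section 5 instead measures the change of model that makes all iterates exact at once.

### 1.2. Structure of Paper

Section 2 gives the tool that we use to build shapes. Section 3 treats finite sets, Section 4 entire curves, and Section 5 the proximal path. Three technical proofs are in the appendices.

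## 2. Preliminary

### 2.1. Notations

We write $T(x)$ and $N(x)$ for the closed tangent cone and the normal cone of $\mathcal X$ at $x$. The conic hull of $A$ is $\operatorname{cone}A$. The polar of $B$ is $B^\circ$, and its gauge is $\|\cdot\|_B$. The Bregman divergence of $G$ is $D_G(y,x)=G(y)-G(x)-\langle\nabla G(x),y-x\rangle$. All rays start at the origin.

For an admissible shape, $h=h_{\mathcal V}=\|\cdot\|_{\mathcal V^\circ}$ is positive and $C^1$ away from $0$, and $h^2$ is strictly convex. For nonzero $x,y$,
$$\langle\nabla h(x),y\rangle\le h(y),\quad\text{with equality exactly when $y$ is on the ray of $x$.}\tag{1}$$

### 2.2. The Robust Path as a Curve

**Lemma 1.** *Let $\mathcal V$ be admissible.*

*(i) The function $F(t)=\min\{h(x):x\in\mathcal X,\ m(x)\ge t\}$ is convex, nondecreasing and continuous on $(-\infty,t_{\mathrm E}]$. The curve $\gamma_{\mathcal V}$ is continuous, and $m(\gamma_{\mathcal V}(t))=t$.*

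*(ii) Every solution of (RC) with $r>0$ lies on $\gamma_{\mathcal V}$. Every point of $\gamma_{\mathcal V}$ other than its endpoints is such a solution.*

*(iii) A nonzero $x\in\mathcal X$ solves (RC) if and only if $c-r\nabla h(x)\in N(x)$.*

*Proof.* The function $F$ is nondecreasing, convex and lower semicontinuous on an interval, hence continuous. Compactness and uniqueness of the minimizer make $\gamma_{\mathcal V}$ continuous. If the return constraint were slack, the minimizer would be $x_{\mathrm R}$, which is impossible for $t\ge m(x_{\mathrm R})$.

A solution of (RC) with $r>0$ has return at least $m(x_{\mathrm R})$ and minimizes risk among decisions with at least its return. Conversely, for $m(x_{\mathrm R})<t<t_{\mathrm E}$ the return constraint has a positive Lagrange multiplier, which we take as $1/r$. Part (iii) is the first-order condition. ∎

### 2.3. Interpolation by Admissible Shapes

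**Lemma 2.** *Let $P,Q\subset\mathbb R^n$ be compact, with $\langle q,p\rangle\le1$ for all $p\in P$ and $q\in Q$. Suppose each point of either set attains equality with at most one point of the other. Then some admissible $\mathcal V$ satisfies*
$$Q\subseteq\mathcal V\qquad\text{and}\qquad h_{\mathcal V}\le1\ \text{ on }P.$$
*In particular, $\langle q,p\rangle=1$ implies $h_{\mathcal V}(p)=1$ and $\nabla h_{\mathcal V}(p)=q$. If $P=-P$ and $Q=-Q$, then $\mathcal V$ can be chosen symmetric.*

The proof, in Appendix A, adapts the category argument of Klee (1959). For $C^1$ interpolation without strict convexity, see Azagra and Mudarra (2017).

## 3. Finite Sets of Robust Solutions

### 3.1. Definitions of Tops and Bottoms

A finite set $\Gamma\subset\mathcal X\setminus\{0\}$ is *realizable* if there is one admissible shape for which each point of $\Gamma$ solves (RC) at some radius $r>0$. Let $\Gamma_+,\Gamma_0,\Gamma_-$ be its points of positive, zero and negative return.

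**Definition 2 (Top and Bottom).** For a finite set $A\subset\mathcal X$ and $x\in A$, let
$$\mathcal D(x,A)=T(x)\cap(\mathbb Rx+\operatorname{cone}A).$$
The point $x$ is a *top* of $A$ if $m(d)<0$ for every nonzero $d\in\mathcal D(x,A)$. It is a *bottom* of $A$ if $m(d)>0$ for every such $d$.

When $\mathcal X$ is a polytope, a top is a point of $A$ that uniquely maximizes the return on $\mathcal X\cap\operatorname{cone}A$. A bottom uniquely minimizes it.

### 3.2. The Characterization

**Theorem 1.** *Let $\Gamma\subset\mathcal X\setminus\{0\}$ be finite. Assume that $0\in\mathcal X$, or that no two points of $\Gamma$ share a ray. Then $\Gamma$ is realizable if and only if:*

*(F1) every subset of $\Gamma_+$ not contained in a ray has a top or a bottom;*

*(F2) every nonempty subset of $\Gamma_-$ has a top;*

*(F3) $\Gamma_0$ is empty or consists of one point $x$ with $-x\notin T(x)$.*

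*Remark.* The subsets need not be enumerated. A top or bottom of $A$ remains one in every subset that contains it. Hence (F1) holds exactly when repeatedly deleting a top or a bottom reduces $\Gamma_+$ to one ray, and (F2) is checked in the same way. Only the points of highest and lowest return are candidates at each stage. If $0\in\mathcal X$, the direction $-x$ is always feasible, so the conditions force $\Gamma=\Gamma_+$ and only tops occur.

*Remark.* The two alternatives in (F1) reflect the route of a robust path. The normal $c-r\nabla h(x)$ has inner product $m(x)-rh(x)$ with $x$, and this optimal value increases as $r$ decreases. While it is negative, $x$ cannot be scaled down within $\mathcal X$. Once it is positive, $x$ cannot be scaled up. When it is zero, $x$ lies on the unique ray that maximizes $m/h$, as in Tobin (1958). Seen from the origin, the path therefore follows the near side of $\mathcal X$, crosses along one ray, and follows the far side. Any of these stages may be absent.

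### 3.3. Proof of Theorem 1

Claim 1 proves necessity. Claim 2 turns tops and bottoms into separating vectors, and Claim 3 assembles these into a shape.

**Claim 1.** *A realizable set satisfies (F1)–(F3).*

*Proof.* Let $A$ be a set as in (F1) or (F2). Choose $x\in A$ minimizing $|m|/h$, and let $r$ be a radius at which it is robust. Set
$$\sigma=m(x)/h(x),\qquad u=c/\sigma-\nabla h(x).$$
Then $\langle u,x\rangle=0$. For $y\in A$ off the ray of $x$, (1) gives $\langle u,y\rangle>m(y)/\sigma-h(y)\ge0$. Thus $\langle u,d\rangle\ge0$ on $\mathcal D(x,A)$, with equality only on $\mathbb Rx$.

By Lemma 1(iii), $(1-r/\sigma)c+ru\in N(x)$. Therefore
$$(1-r/\sigma)\,m(d)\le-r\langle u,d\rangle\qquad\text{for all }d\in\mathcal D(x,A).\tag{2}$$
The factor $1-r/\sigma$ is positive when $A\subseteq\Gamma_-$. When $A\subseteq\Gamma_+$ it is nonzero, as we see by taking $d=y-x$ with $y$ off the ray of $x$. Since $m(x)\ne0$, the left side of (2) is negative for every nonzero $d$. So $x$ is a top if the factor is positive, and a bottom otherwise.

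Finally, a robust path has at most one point of each return. If $m(x)=0$, then $\langle c-r\nabla h(x),-x\rangle=rh(x)>0$, so $-x\notin T(x)$. ∎

**Claim 2.** *Assume (F1)–(F3), and let $A$ be a set as in (F1) or (F2). There are $x\in A$, $\varepsilon\in\{1,-1\}$ and $u\in N(x)-\varepsilon c$ with*
$$\langle u,x\rangle=0,\qquad\langle u,y\rangle>0\quad\text{for all }y\in A\setminus\{x\}.$$
*If $A\subseteq\Gamma_-$, we can take $\varepsilon=1$.*

*Proof.* The cone generated by $A$ is pointed. Select one point of $A$ on each extreme ray. The selected set has a top or a bottom $x$, and we take a top if $A\subseteq\Gamma_-$. It generates the same cone as $A$, so $x$ is also a top or a bottom of $A$. Put $\varepsilon=1$ for a top and $\varepsilon=-1$ for a bottom.

No other point of $A$ lies on the ray of $x$. This needs proof only when $0\in\mathcal X$, in which case $A\subseteq\Gamma_+$ and there are no bottoms. If there were such a point, then $A\setminus\{x\}$ would generate the same cone. Each of its points $y$ would admit the direction $x-y$, which has positive return. This set would have no top, contrary to (F1).

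Let $C$ be the convex hull of
$$\frac{\varepsilon x}{m(x)}\qquad\text{and}\qquad y-\frac{m(y)}{m(x)}x,\quad y\in A\setminus\{x\}.$$
We have $0\notin C$. Indeed, applying $m$ to a vanishing convex combination shows that the first weight is zero. A convex combination of the other points of $A$ would then lie on the extreme ray of $x$, which is impossible.

Every $d\in C$ lies in $\mathbb Rx+\operatorname{cone}A$ and satisfies $\varepsilon m(d)\ge0$. Hence the compact set $C$ is disjoint from $T(x)$. Separation gives $w\in N(x)$ that is positive on $C$. Scale it so that $\langle w,x\rangle=\varepsilon m(x)$, and take $u=w-\varepsilon c$. ∎

**Claim 3.** *Conditions (F1)–(F3) imply realizability.*

*Proof.* We construct vectors $\ell_x\in(0,\infty)c-N(x)$, equal for points on a common ray, such that
$$\langle\ell_x,x\rangle>0,\qquad\langle\ell_x,y\rangle<\langle\ell_y,y\rangle\quad\text{for $x,y\in\Gamma$ on different rays.}\tag{3}$$
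Lemma 2, applied to $P=\{x/\langle\ell_x,x\rangle\}$ and $Q=\{\ell_x\}$, then gives a shape with $\nabla h(x)=\ell_x$. Lemma 1(iii) finishes the proof.

*Positive returns.* Delete points from $\Gamma_+$ by Claim 2 until one ray remains. Let $x_1$ represent that ray, with $u_1=0$. List the deleted points in reverse order as $x_2,x_3,\dots$, with vectors $u_2,u_3,\dots$. Put $p_k=x_k/|m(x_k)|$. Since $\langle u_k,p_j\rangle>0$ for $j<k$, we can recursively choose $\psi_k>0$ and then $\beta_k>\psi_k$ so large that
$$\psi_j-\beta_j\langle u_j,p_k\rangle<\psi_k,\qquad\psi_k-\beta_k\langle u_k,p_j\rangle<\psi_j\qquad(j<k).$$
Set $\ell_{x_k}=(M+\psi_k)c-\beta_ku_k$. For large $M$ these vectors have the required form and satisfy (3) within $\Gamma_+$.

*Negative returns.* Delete all points of $\Gamma_-$ by Claim 2 and run the same recursion. The vectors
$$\ell_{x_k}=-\psi_kc-\beta_ku_k\in(\beta_k-\psi_k)c-N(x_k)$$
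satisfy (3) within $\Gamma_-$.

*Zero return.* For $x\in\Gamma_0$, (F3) gives $w\in N(x)$ with $\langle w,x\rangle=-1$. Set $\ell_x=\frac M2c-\sqrt M\,w$.

Now let $x$ and $y$ belong to different classes, and let $M\to\infty$.

- If $y\in\Gamma_+$, then $\langle\ell_y,y\rangle=Mm(y)+O(1)$, while $\langle\ell_x,y\rangle\le\frac M2m(y)+O(\sqrt M)$.
- If $y\in\Gamma_0$, then $\langle\ell_y,y\rangle=\sqrt M$, while $\langle\ell_x,y\rangle=O(1)$.
- If $y\in\Gamma_-$, then $\langle\ell_x,y\rangle\to-\infty$.

Thus (3) holds for large $M$. ∎

## 4. Entire Robust Paths

### 4.1. Case One: Feasible Regions with a Budget Constraint

We say that $\mathcal X$ has a *budget constraint* if $0\notin\operatorname{Aff}\mathcal X$. Equivalently, $\langle e,x\rangle=1$ on $\mathcal X$ for some vector $e$. Examples include fully invested portfolios and flows with nonzero prescribed demands.

**Theorem 2.** *Suppose $\mathcal X$ has a budget constraint. Let $\Gamma\subseteq\mathcal X$ be a nonempty compact set on which $m$ is injective, and let $x_0$ be its point of lowest return.*

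*(i) Some symmetric admissible shape has a robust path that starts at $x_0$ and contains $\Gamma$. In particular, every continuous curve in $\mathcal X$ whose return increases strictly to $t_{\mathrm E}$ is a robust path.*

*(ii) Let $\mathcal V$ be an admissible shape with $x_{\mathrm R}=x_0$, and put*
$$\Lambda=\max_{x\in\Gamma}\frac{h_{\mathcal V}(x)}{h_{\mathcal V}(\gamma_{\mathcal V}(m(x)))}.$$
*For every $\Lambda'>\Lambda$, there is an admissible $\mathcal V'\supseteq\mathcal V$ whose robust path contains $\Gamma$ and which satisfies $h_{\mathcal V'}\le\Lambda'h_{\mathcal V}$ on $\mathcal X$. For $\Lambda'<\Lambda$ there is none.*

*Proof.* Put $t_0=m(x_0)$. Let $\rho$ be positive, $C^1$ and strictly convex on $[t_0,t_{\mathrm E}]$, with $\rho'(t_0)=0$. For $x\in\Gamma$ and $t=m(x)$, define $\ell_x=\rho(t)e+\rho'(t)(c-te)$. Then
$$\langle\ell_x,y\rangle=\rho(t)+\rho'(t)(m(y)-t)\qquad(y\in\mathcal X).\tag{4}$$
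By strict convexity, $P=\{x/\rho(m(x)):x\in\Gamma\}$ and $Q=\{\ell_x:x\in\Gamma\}$ satisfy the hypotheses of Lemma 2. The resulting risk equals $\rho(t)$ at $x$ and dominates (4). So $x$ minimizes it among decisions of return at least $t$, and $x_0$ minimizes it on $\mathcal X$.

For (i), take $\rho(t)=M+(t-t_0)^2$ with $M$ large enough that (4) is always positive. Lemma 2 then applies to $P\cup-P$ and $Q\cup-Q$.

For (ii), let $F$ be the function of Lemma 1 for $\mathcal V$. It is positive, and constant on $(-\infty,t_0]$. Take
$$\rho(t)=\frac\Lambda\delta\int_{t-\delta}^tF(s)\,ds+\eta\,\bigl(1+(t-t_0)^2\bigr).$$
This function has the required properties. Choosing $\eta$ and then $\delta$ small gives $\Lambda F<\rho<\Lambda'F$ on $[t_0,t_{\mathrm E}]$. Add $\{y/(\Lambda'h_{\mathcal V}(y)):y\in\mathcal X\}$ to $P$, and add $\mathcal V$ to $Q$. Every new inner product is less than one, because $\Lambda'>1$ and, for $x\in\Gamma$ and $y\in\mathcal X$,
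$$h_{\mathcal V}(x)<\rho(m(x)),\qquad\langle\ell_x,y\rangle\le\rho(\max\{m(y),t_0\})<\Lambda'h_{\mathcal V}(y).$$
Lemma 2 supplies $\mathcal V'$.

Conversely, given such a $\mathcal V'$, let $x\in\Gamma$ and $y=\gamma_{\mathcal V}(m(x))$. Then
$$h_{\mathcal V}(x)\le h_{\mathcal V'}(x)\le h_{\mathcal V'}(y)\le\Lambda'h_{\mathcal V}(y),$$
so $\Lambda'\ge\Lambda$. ∎

*Remark.* By (ii), making a whole curve exact costs no more distortion than its worst single point requires. The budget constraint is essential. Without it, every robust solution in the relative interior of $\mathcal X$ can be scaled both up and down, so for a given shape all of them lie on one ray.

### 4.2. Case Two: Curved Feasible Regions

**Assumption 1.** We have $n\ge2$ and $0\in\operatorname{int}\mathcal X$. The boundary of $\mathcal X$ is $C^3$ with positive Gaussian curvature.

Every robust path now runs from $0$ to the unique nominal optimum $x_{\mathrm E}$. Let $\gamma:[0,t_{\mathrm E}]\to\mathcal X$ be continuous with $m(\gamma(t))=t$. Rescale its points to unit return, and record their direction as seen from the rescaled optimum:
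$$p(t)=\frac{\gamma(t)}t,\qquad p_{\mathrm E}=\frac{x_{\mathrm E}}{t_{\mathrm E}},\qquad\theta(t)=\frac{p(t)-p_{\mathrm E}}{\|p(t)-p_{\mathrm E}\|_2}.$$
We use $\theta(t)$ only when $t<t_{\mathrm E}$ and $\gamma(t)\in\operatorname{bd}\mathcal X$. For such $t$, let $\nu(t)\in c^\perp$ be the outer unit normal at $\gamma(t)$ to the slice $\mathcal X\cap\{m=t\}$.

**Theorem 3.** *Under Assumption 1, $\gamma$ is the robust path of an admissible shape if and only if the following hold for some $t_0\in(0,t_{\mathrm E}]$.*

*(C1. Ray, then boundary) $\gamma(t)=(t/t_0)\gamma(t_0)$ for $t\le t_0$, and $\gamma(t)\in\operatorname{bd}\mathcal X$ for $t\ge t_0$.*

*(C2. Finite energy) For every $s\in(t_0,t_{\mathrm E})$,*
$$\sup_{s\le s_1<\dots<s_k<t_{\mathrm E}}\ \sum_{i<k}\frac{t_{\mathrm E}-s_i}{s_{i+1}-s_i}\,\|\theta(s_{i+1})-\theta(s_i)\|_2^2<\infty .$$

*(C3. Ordering) $\langle\nu(t),p(s)-p(t)\rangle>0$ whenever $t_0\le s<t\le t_{\mathrm E}$. Here $\nu(t_{\mathrm E})$ is the limit of $\nu(t)$, which exists under (C2).*

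*The shape can always be chosen symmetric.*

*Remark.* Each term in (C2) is a squared change of direction divided by the fraction of the remaining optimality gap closed in that step. On compact subintervals of $(t_0,t_{\mathrm E})$, the condition says exactly that $\gamma$ is absolutely continuous with $\gamma'\in L^2$. This regularity comes from $\mathcal X$ alone, since no curvature bound is imposed on the shape.

**Example 1 (Finite Samples Do Not Suffice).** Let $\mathcal X$ be the unit ball of $\mathbb R^3$, with $c=(0,0,1)$ and $t_0=1/2$. Define a curve satisfying (C1) by $\theta=(\cos\vartheta,\sin\vartheta,0)$, where $|\vartheta(s)-\vartheta(t)|^2\le|s-t|$. Here $\nu=\theta$, and $\|p(t)-p_{\mathrm E}\|_2$ equals $b(t)=\sqrt{1-t^2}/t$. Condition (C3) holds because
$$1-\cos(\vartheta(s)-\vartheta(t))\le\frac{t-s}2<\frac{t-s}{\sqrt3}\le1-\frac{b(t)}{b(s)}.$$
Consider a finite sample of the curve that avoids its endpoints. By (C3), every subset not contained in a ray has its point of highest return as a top. So the sample is realizable by Theorem 1. The whole curve is a robust path if $\vartheta$ is Lipschitz, but it is the robust path of no shape if $\vartheta$ is nowhere differentiable.

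### 4.3. Proof of Theorem 3

Let $H=\{m=1\}$. For an admissible shape, $h$ is strictly convex on $H$, and $\gamma_{\mathcal V}(t)/t$ minimizes it on $\{p\in H:\|p\|_{\mathcal X}\le1/t\}$. If $p_0$ minimizes $h$ on all of $H$, then (C1) holds with $t_0=1/\|p_0\|_{\mathcal X}$.

If $t_0=t_{\mathrm E}$, the other conditions are vacuous. The segment $[0,x_{\mathrm E}]$ is realized by Lemma 2 with $P=\{\pm p_{\mathrm E}\}$ and $Q=\{\pm c\}$. From now on, assume (C1) with $t_0<t_{\mathrm E}$.

#### 4.3.1. Change of Parameter.

The restriction of $\|\cdot\|_{\mathcal X}$ to $H$ is $C^3$, has positive definite Hessian, and is minimized at $p_{\mathrm E}$. Give $c^\perp$ the inner product $(\cdot,\cdot)$ defined by the Hessian at $p_{\mathrm E}$. We use it for the norm $|\cdot|$ and for gradients in this proof. Write $z=p-p_{\mathrm E}$ and renormalize $\theta=z/|z|$. The renormalization is bi-Lipschitz, so it does not affect (C2).

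Fix a closed ball $Y\subset c^\perp$, centered at $0$, that contains $\{z:\|p_{\mathrm E}+z\|_{\mathcal X}\le1/t_0\}$. Put
$$R(z)=\sqrt{2\bigl(\|p_{\mathrm E}+z\|_{\mathcal X}-1/t_{\mathrm E}\bigr)},\qquad G=R+C_0R^2 .$$

**Claim 4.** *For large $C_0$ we have $G=|\cdot|+\Phi$ on $Y$, where $\Phi$ is convex with Lipschitz gradient, $\Phi(0)=0$ and $\nabla\Phi(0)=0$. There is a constant $C$ such that, for nonzero $z,z'\in Y$ with directions $\theta,\theta'$ and values $v=G(z)$, $v'=G(z')$,*
$$C^{-1}v'|\theta-\theta'|^2\le D_G(z',z)\le C\bigl(v'|\theta-\theta'|^2+(v-v')^2\bigr).\tag{5}$$

The proof is in Appendix B.

Parametrize the boundary part of the curve by $v=G(z)\in[0,v_0]$. Thus $v=0$ corresponds to $t_{\mathrm E}$ and $v=v_0$ to $t_0$. Along the curve $R^2=2(1/t-1/t_{\mathrm E})$, so the derivative of $\log v$ with respect to $\log(t_{\mathrm E}-t)$ lies between two positive constants. Also,
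$$\tfrac12\min\{1,a\}<1-e^{-a}\le\min\{1,a\}\qquad(a>0).\tag{6}$$
Hence (C2) is equivalent to the following statement for every $a\in(0,v_0)$:
$$\sup_{0<v_1<\dots<v_k\le a}\ \sum_{i<k}\frac{|\theta(v_{i+1})-\theta(v_i)|^2}{\min\{1,\log(v_{i+1}/v_i)\}}<\infty.\tag{7}$$

Set $\zeta(v)=\nabla G(z(v))=\theta(v)+\nabla\Phi(z(v))$, and write
$$D(v',v)=D_G(z(v'),z(v))=v'-v-\bigl(\zeta(v),z(v')-z(v)\bigr).$$
On $c^\perp$, the form $(\zeta,\cdot)$ is a positive multiple of $\langle\nu,\cdot\rangle$. Under (7), the sums of squared increments of $\theta$ are bounded, so $\theta$ converges as $v\to0$. Then $\zeta$, $\nu$ and $D$ extend continuously to $v=0$, and (C3) becomes
$$\bigl(\zeta(v),z(v')-z(v)\bigr)>0\qquad(0\le v<v'\le v_0).\tag{8}$$

#### 4.3.2. Necessity.

**Claim 5.** *A robust path satisfies (7) and (8).*

*Proof.* Let $\psi(z)=h(p_{\mathrm E}+z)$. The point $z(v)$ minimizes $\psi$ on $\{G\le v\}$, and it is not the global minimizer when $v<v_0$. Thus, for $0<v<v_0$,
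$$\nabla\psi(z(v))=-\beta(v)\zeta(v)\qquad\text{with }\beta(v)>0.$$
Since $\nabla\psi(0)\ne0$ and $|\zeta(v)|\to1$, both $\beta$ and $\zeta$ extend continuously to $0$, with $\beta(0)>0$.

For $v<v'$ we have $\psi(z(v'))<\psi(z(v))$, and the gradient inequality gives (8). For $0<v<v'<v_0$, monotonicity of $\nabla\psi$ gives
$$\beta(v)\bigl(v'-v-D(v',v)\bigr)\ge\beta(v')\bigl(v'-v+D(v,v')\bigr)\ge\beta(v')(v'-v).$$
In particular $\beta$ is nonincreasing. With (5) we obtain
$$\frac{|\theta(v')-\theta(v)|^2}{C(1-v/v')}\le\frac{D(v',v)}{v'-v}\le1-\frac{\beta(v')}{\beta(v)}\le\log\frac{\beta(v)}{\beta(v')}.$$
By (6) and telescoping, every sum in (7) is at most $C\log(\beta(0)/\beta(a))$. ∎

#### 4.3.3. Sufficiency.

We must recover the multiplier $\beta$ from the curve. The energy controls sums over disjoint intervals, whereas convexity requires an inequality for every pair of points. The next lemma, proved in Appendix C, passes from the first to the second.

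**Lemma 3.** *Suppose $\theta:(-\infty,b]\to\mathbb R^d$ satisfies*
$$\sup_{\tau_1<\dots<\tau_k\le b}\ \sum_{i<k}\frac{|\theta(\tau_{i+1})-\theta(\tau_i)|^2}{\min\{1,\tau_{i+1}-\tau_i\}}<\infty .$$
*Then there is an integrable $f\ge0$ such that, for all $\tau,\tau'\le b$,*
$$|\theta(\tau)-\theta(\tau')|^2\le\left|\int_\tau^{\tau'}\min\{1,|\sigma-\tau'|\}\,f(\sigma)\,d\sigma\right| .$$

**Claim 6.** *Under (7) and (8), there is a continuous function $\beta$ on $[0,v_0]$, positive except for $\beta(v_0)=0$, such that*
$$\int_v^{v'}\Bigl(1-\frac{\beta(s)}{\beta(v)}\Bigr)ds>D(v',v)\qquad(v<v_0,\ v'\ne v).\tag{9}$$

*Proof.* Fix $a\in(0,v_0)$ and apply Lemma 3 in the variable $\tau=\log v$. By (6),
$$v'\min\{1,|\log(s/v')|\}\le2|v'-s|.$$
The upper bound in (5) therefore gives
$$D(v',v)\le\int_v^{v'}(v'-s)\,k_a(s)\,ds=\int_v^{v'}\Bigl(\int_v^sk_a\Bigr)ds\qquad(v,v'\in[0,a]),\tag{10}$$
where $k_a(s)=2C\bigl(1+f(\log s)/s\bigr)$ is positive and integrable on $[0,a]$. The cases $v=0$ and $v'=0$ follow by continuity.

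Choose $0=b_0<b_1<\cdots$ tending to $v_0$, and put $b_{-1}=0$. For $j\ge0$ let
$$I_j=[b_j,b_{j+1}],\qquad J_j=[b_{j-1},b_{j+2}],\qquad k^j=k_{b_{j+2}}.$$
Choose $\delta_j>0$ so that the $\delta_j$-neighborhood of $I_j$ in $[0,v_0]$ lies in $J_j$, and so that $2k^j$ has integral at most one on every subinterval of $J_j$ of length at most $\delta_j$. For positive constants $K_j$ to be chosen, define $\beta=e^{-L}$ by
$$L(0)=0,\qquad L'(s)=\frac1{v_0-s}+\sum_j\bigl(2k^j(s)+K_j\bigr)\mathbf 1_{J_j}(s).$$
The sum is locally finite on $[0,v_0)$. Hence $\beta$ is continuous and decreasing, and it tends to zero at $v_0$. The left side of (9) is the integral of $|1-\beta(s)/\beta(v)|$ over the interval between $v$ and $v'$. Let $v\in I_j$.

*Case One: $|v'-v|\le\delta_j$.* For $s\ne v$ in that interval, (6) gives
$$\Bigl|1-\frac{\beta(s)}{\beta(v)}\Bigr|\ge1-\exp\Bigl(-2\Bigl|\int_v^sk^j\Bigr|\Bigr)>\Bigl|\int_v^sk^j\Bigr| .$$
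Now (10) implies (9).

*Case Two: $v'\ge v+\delta_j$.* Inequality (9) reads
$$\int_v^{v'}\frac{\beta(s)}{\beta(v)}\,ds<\bigl(\zeta(v),z(v')-z(v)\bigr).$$
By (8) and compactness, the right side has a positive minimum over these pairs. The left side is at most $1/K_j+v_0e^{-K_j\delta_j}$.

*Case Three: $v'\le v-\delta_j$.* The left side of (9) is at least $K_j\delta_j^2/2$, while $D$ is bounded.

A sufficiently large $K_j$ settles the last two cases, whatever the other constants are. ∎

To finish the proof, put $\Psi(v)=M+\int_v^{v_0}\beta$. Let $\ell_v\in\mathbb R^n$ be the vector determined by
$$\langle\ell_v,p_{\mathrm E}+z\rangle=\Psi(v)-\beta(v)\bigl(\zeta(v),z-z(v)\bigr)\qquad(z\in c^\perp).$$
For $v<v_0$, inequality (9) says precisely that $\langle\ell_v,p(v')\rangle<\Psi(v')$ when $v'\ne v$. The same holds for $v=v_0$, because $\ell_{v_0}=Mc$. Take $M$ so large that all the numbers $\langle\ell_v,p(v')\rangle$ are positive.

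Lemma 2 applies to the compact sets $P=\{\pm p(v)/\Psi(v)\}$ and $Q=\{\pm\ell_v\}$. It gives a symmetric admissible shape with $h(p(v))=\Psi(v)$ and $h\ge\langle\ell_v,\cdot\rangle$. On $\{G\le v\}$ we have $(\zeta(v),z-z(v))\le0$, so $p(v)$ minimizes $h$ on the corresponding rescaled slice. Moreover, $p(v_0)$ minimizes $h$ on $H$. Therefore $\gamma=\gamma_{\mathcal V}$. ∎

## 5. Proximal Paths as Robust Paths of Another Shape

Fix an admissible shape with risk $h$, an exponent $\alpha>1$, and $\varphi=h^\alpha/\alpha$. Algorithm 1 of Hao and Zhang (2025) computes
$$x_0=x_{\mathrm R},\qquad x_{k+1}=\operatorname*{argmin}_{x\in\mathcal X}\ \langle a_0,x\rangle+\lambda_kD_\varphi(x,x_k),\qquad\lambda_k>0 .$$

### 5.1. With a Budget Constraint

**Corollary 1.** *Suppose $\mathcal X$ has a budget constraint. For any step sizes and any $K$, the iterates $x_0,\dots,x_K$ lie on the robust path of one admissible shape $\mathcal V'\supseteq\mathcal V$ with*
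$$h_{\mathcal V'}\le\frac\alpha{\alpha-1}\,h_{\mathcal V}\quad\text{on }\mathcal X .$$

*Proof.* Since $m(x_{k+1})-m(x_k)\ge\lambda_kD_\varphi(x_{k+1},x_k)$, distinct iterates have distinct returns. It remains to bound $\Lambda$ in Theorem 2. We use the standard Fejér argument, whose Euclidean form gives a factor of two (see Paik et al. 2025, Corollary 2).

Let $y=\gamma_{\mathcal V}(m(x_k))$. For $j<k$, the three-point inequality gives
$$D_\varphi(y,x_{j+1})\le D_\varphi(y,x_j)+\lambda_j^{-1}\bigl(m(x_{j+1})-m(y)\bigr)\le D_\varphi(y,x_j).$$
As $x_0\ne0$ minimizes $\varphi$ on $\mathcal X$, we get $D_\varphi(y,x_k)\le\varphi(y)-\varphi(x_0)<\varphi(y)$. On the other hand, (1) gives
$$D_\varphi(y,x_k)\ge\varphi(y)+(1-1/\alpha)h(x_k)^\alpha-h(x_k)^{\alpha-1}h(y).$$
So $h(x_k)<\frac\alpha{\alpha-1}h(y)$ for each $k\le K$, and Theorem 2(ii) applies. ∎

*Remark.* The usual choice $\alpha=2$ gives the factor two. No monotonicity or expansiveness assumption is needed. The radii attached to the iterates under $\mathcal V'$ may differ from those that the algorithm reports.

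### 5.2. Without a Budget Constraint

**Proposition 1.** *There is a polytope in $\mathbb R^3$ on which the Euclidean proximal path with unit steps has the following property. For some $\eta>0$, no robust path of any admissible shape passes within distance $\eta$ of both $x_1$ and $x_5$.*

*Proof.* Let $c=(0,0,18)$ and
$$w_1=(-1,0,1),\qquad w_2=(-1,-1,2),\qquad w_3=(-4,1,17),$$
$$\mathcal X=\{x\in[-100,100]^3:\ \langle w_1,x\rangle\le0,\ \langle w_2,x\rangle\le9,\ \langle w_3,x\rangle\le369\}.$$
Then $x_0=0$, and $x_k$ is the Euclidean projection of $x_{k-1}+c$ onto $\mathcal X$. The table certifies the iterates, since each residual is a positive multiple of an active normal.

| $k$ | $x_k$ | $\langle w_1,x_k\rangle$ | $\langle w_2,x_k\rangle$ | $\langle w_3,x_k\rangle$ | $x_{k-1}+c-x_k$ |
|---|---|---|---|---|---|
| 1 | $(9,0,9)$ | 0 | 9 | 117 | $9w_1$ |
| 2 | $(15,6,15)$ | 0 | 9 | 201 | $6w_2$ |
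| 3 | $(21,12,21)$ | 0 | 9 | 285 | $6w_2$ |
| 4 | $(27,18,27)$ | 0 | 9 | 369 | $6w_2$ |
| 5 | $(31,17,28)$ | −3 | 8 | 369 | $w_3$ |
| 6 | $(35,16,29)$ | −6 | 7 | 369 | $w_3$ |

Let $y,y'\in\mathcal X$ be close to $x_1,x_5$, so that $0<m(y)<m(y')<t_{\mathrm E}$. The direction $d=y/m(y)-y'/m(y')$ has zero return. Since $117/9<369/28$, it satisfies $\langle w_3,d\rangle<0$. No other constraint can be active at $y'$, so $d\in\mathcal D(y',\{y,y'\})$ and $y'$ is not a top.

The point $y$ has the lower return, so it is not a top either. There is no bottom because $0\in\mathcal X$. By Theorem 1 and Lemma 1(ii), no robust path contains both points. ∎

*Remark.* Smaller steps do not help. The polygon through these iterates solves $\dot x\in c-N(x)$. Proximal iterates converge to this solution on bounded time intervals as $\sup_k\lambda_k^{-1}\to0$ (Nochetto et al. 2000). Every sufficiently fine run with $\sum_k\lambda_k^{-1}=\infty$ therefore visits both neighborhoods.

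## 6. Conclusion

The feasible region determines how much freedom the choice of shape provides. Two problems remain open.

- *Curves in other regions.* Theorem 1 applies to every compact convex region, but we characterize entire curves only in the two cases of Section 4. Polytopes without a budget constraint, and curved regions that exclude the origin, are not covered.
- *Distortion without a budget constraint.* Theorem 2(ii) reduces the distortion of a curve to a pointwise quantity. Proposition 1 shows that interactions between points matter in general, and we have no corresponding formula.

## Appendix A. Proof of Lemma 2

Add a small ball centered at $0$ to both $P$ and $Q$. This preserves the hypotheses. Let $\mathcal B$ be the family of closed convex sets $B$ with $P\subseteq B\subseteq Q^\circ$. It is compact in the Hausdorff metric. Any countable convex combination of gauges of its members is the gauge of a member.

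Every $w\in\operatorname{bd}Q^\circ$ is an extreme point of $B_w=\operatorname{conv}(P\cup\{w\})\in\mathcal B$. This is clear if $w\notin\operatorname{conv}P$. Otherwise, choose $q\in Q$ with $\langle q,w\rangle=1$. By hypothesis, the face of $\operatorname{conv}P$ exposed by $q$ is a single point, which must be $w$.

Given linearly independent $x,y$, take $w$ on the ray of $x+y$. Extremality gives
$$\|x+y\|_{B_w}<\|x\|_{B_w}+\|y\|_{B_w}.$$
This inequality persists near $(x,y)$, so countably many sets $B_w$ serve all independent pairs. A convex combination of their gauges with positive weights defines a strictly convex member of $\mathcal B$. Mixing its gauge with any other shows that the strictly convex members are dense.

These members also form a $G_\delta$ set, because the members whose boundary contains a segment of length at least $1/k$ form a closed set for each $k$.

Polarity maps $\mathcal B$ homeomorphically onto the family obtained by exchanging $P$ and $Q$. Hence the members with strictly convex polar, which are the smooth members, also form a dense $G_\delta$ set. By Baire's theorem some $B$ has both properties. Take $\mathcal V=B^\circ$.

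In the symmetric case, restrict $\mathcal B$ to symmetric sets and use $B_w=\operatorname{conv}(P\cup\{\pm w\})$. ∎

## Appendix B. Proof of Claim 4

By Taylor's theorem, $R^2=|z|^2+E(z)$, where on $Y$
$$E=O(|z|^3),\qquad\nabla E=O(|z|^2),\qquad\nabla^2E=O(|z|).$$
The function $R^2$ is strongly convex on $Y$, so $R$ is comparable to $|z|$. Thus $S=R+|z|$ is comparable to $|z|$, with $\nabla S=O(1)$ and $\nabla^2S=O(1/|z|)$.

It follows that $R-|z|=E/S$ is $O(|z|^2)$, has gradient $O(|z|)$, and has bounded Hessian away from $0$. Its gradient is therefore Lipschitz on $Y$. Adding a large multiple of $R^2$ makes it convex, which gives $\Phi$.

Consequently $G$ is Lipschitz, is comparable to $|z|$, and increases along rays at rate at least one. We have
$$D_G(z',z)=\tfrac12|z'|\,|\theta-\theta'|^2+D_\Phi(z',z),\qquad0\le D_\Phi(z',z)\le C'|z-z'|^2 .$$
This proves the lower bound in (5). For the upper bound, put $q=|z'|\theta\in Y$. Then $|q-z'|=|z'||\theta-\theta'|$. Since $q$ and $z$ share a ray,
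$$|q-z|\le|G(q)-v|\le|v'-v|+\operatorname{Lip}(G)\,|q-z'| .$$
Hence $|z-z'|^2\le C''\bigl((v-v')^2+v'^2|\theta-\theta'|^2\bigr)$, and $v'$ is bounded on $Y$. ∎

## Appendix C. Proof of Lemma 3

We use two classical results. First, if the sums $\sum|\Delta\theta|^2/\Delta\tau$ are bounded over all partitions, then $\theta$ is locally absolutely continuous with derivative $\dot\theta\in L^2$ (F. Riesz; see Riesz and Sz.-Nagy 1955). Second, the uncentered Hardy–Littlewood maximal operator is bounded on $L^2(\mathbb R)$ (Stein 1970).

Extend $\theta$ by a constant to the right of $b$. The hypothesis gives $\dot\theta\in L^2(\mathbb R)$. Let $\mathcal M\in L^2$ be the maximal function of $|\dot\theta|$. Let $U(\tau)$ be the supremum of $\sum|\Delta\theta|^2$ over finite increasing sequences in $(-\infty,\tau]$. Then $U$ is bounded and nondecreasing, and
$$|\theta(\tau)-\theta(\tau')|^2\le|U(\tau)-U(\tau')|.$$
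Define the integrable function
$$f(\sigma)=2\mathcal M(\sigma)^2+4\bigl(U(\sigma+1)-U(\sigma-1)\bigr).$$
Let $I$ be the closed interval between $\tau$ and $\tau'$, and let $l>0$ be its length.

If $l\le1$, then $\mathcal M\ge|\theta(\tau)-\theta(\tau')|/l$ on $I$. Since $\int_I|\sigma-\tau'|\,d\sigma=l^2/2$, the first term of $f$ suffices.

If $l>1$, let $J=\{\sigma\in I:|\sigma-\tau'|\ge1/2\}$. For each $s\in I$, the set $\{\sigma\in J:|\sigma-s|<1\}$ has length at least $1/2$. Fubini's theorem for the measure $dU$ gives
$$\int_J\bigl(U(\sigma+1)-U(\sigma-1)\bigr)\,d\sigma\ge\tfrac12|U(\tau)-U(\tau')|.$$
The weight $\min\{1,|\sigma-\tau'|\}$ is at least $1/2$ on $J$, so the second term of $f$ suffices. ∎
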